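# A Decidable Characterization of the Inverse Problems Solvable on Digital Hardware

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basis pursuit, lasso and several other finite-dimensional problems cannot be solved on Turing machines in the Banach–Mazur sense. We determine exactly which problems can. For every problem that can be written with polynomials, exponentials and computable constants, convex or not, we prove that three conditions are equivalent: Banach–Mazur solvability, Borel–Turing solvability, and the existence of a continuous choice of solutions on every one-dimensional set of inputs. For semialgebraic problems with rational coefficients, one algorithm decides solvability, produces a solver when there is one, and computes the optimal accuracy exactly. For convex problems, this accuracy is also the limit of neural networks. Without convexity, Turing machines can be strictly stronger than neural networks, as complex phase retrieval shows.

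## I. Introduction

An impossibility proof for one problem raises the question of where the boundary of the possible lies. Abel showed that the general quintic has no solution in radicals, and Galois found the criterion that says which equations have one. For problems over the real numbers one may also hope to test such a criterion mechanically, since Tarski's algorithm decides every first-order statement about polynomial inequalities.

The theory of continuous problems on digital computers contains many impossibility proofs. It has lacked a matching criterion. Tarski's theorem does not directly supply one, because the existence of a solver is a statement about all Turing machines.

### A. Deep Learning for Inverse Problems

An inverse problem asks for a signal that explains given measurements. Deep learning approaches it by fitting a neural network to the reconstruction map. Boche, Fono and Kutyniok [1], building on [2], [3], showed that no Banach–Mazur computable function approximates the reconstruction maps of basis pursuit and square-root lasso beyond a fixed accuracy. This limits every training procedure that runs on digital hardware.

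### B. Digital Computations of Multi-Valued Problems

A Turing machine reads a real input through rational approximations. If the problem has several solutions, the model of [1] requires the machine to approximate one of them, and the same one for all approximations of that input. This independence of the representation was later proposed as a formal condition for algorithmic transparency [4]. It is a global requirement, because choices made near different inputs have to fit together.

### C. Contributions

The authors of [1] ask what digital hardware can compute, which classes of inputs are tractable, and whether a machine can recognize them. We address these questions in the following form.

> *Which finite-dimensional problems are solvable on a Turing machine, to what accuracy, and can this be decided from the problem description?*

Our answer covers all problems definable in the real exponential field with computable constants. We assume neither convexity, compactness, closedness nor uniqueness of solutions.

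- A problem is solvable if and only if solutions can be chosen continuously on every set of inputs of dimension at most one. The Banach–Mazur and Borel–Turing notions coincide (Theorem IV.1).
- For semialgebraic problems, solvability is decidable and solvers can be generated automatically. The optimal accuracy is an algebraic number or infinite, and can be computed exactly (Theorem IV.2).

### D. Related Work

The obstructions in [1]–[3] come from nearby inputs whose solution sets stay apart. Lee, Boche and Kutyniok [5] ask for a general theory and give a sufficient condition of this type for non-computability, with applications in learning, finance and information theory. Such conditions are not necessary: the complex square root has no computable single-valued branch [6]. To our knowledge, no necessary and sufficient condition was known for semialgebraic problems. For arbitrary functions, the two computability notions differ [7]. Related but different questions are treated in [8], on constructive existence statements in real algebra, and in [9], on definable selections of convex-valued maps.

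Our proof uses several known ideas. Orevkov [10] showed that the computable points of a square retract computably onto its boundary. Kihara [11] deduced that in computable mathematics every Polish space has dimension at most one, and Lemma IV.14 is a direct version of this fact. Lemma IV.16 is an effective relative of Michael's finite-dimensional selection theorem [12]. Lemma IV.11 combines Mazur's continuity theorem [13] with a device of Ishihara [14]. Our treatment of the exponential function follows [15], [16].

The main new ingredients are a definable space that records all local branches of the solution sets, and a proof that every Banach–Mazur computable solver lifts to this space. Its construction is inspired by Glaeser refinement, as used in [17], and by Fox's completion of a spread [18].

### E. Impact

- First, solvability of semialgebraic problems no longer has to be settled one problem at a time.
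- Second, for convex problems the barrier of [1] is exactly the barrier faced by all continuous maps. Other hardware cannot lower it for a network with continuous activations. Real-number algorithms such as those of [19] can pass it because they may branch discontinuously.
- Third, for non-convex problems the limits of networks and of digital hardware differ. Complex phase retrieval is solvable, although on unit signals no network has a smaller worst-case error than the zero map.

### F. Outline

Section II collects notions from computability and definability. Section III describes the problem setting. Section IV states and proves the results, and Section V discusses their scope.

## II. Preliminaries from Computability and Definability

### A. Computable Functions

Norms are Euclidean unless indicated otherwise, and $\mathbb C$ is identified with $\mathbb R^2$. A *representation* of $\omega\in\mathbb R^d$ is a sequence of rational vectors $r_k$ with $\|r_k-\omega\|\le2^{-k}$. A point is *computable* if a Turing machine produces a representation of it. A sequence is computable if one machine does so for all its members. We write $\Omega_c$ for the set of computable points of $\Omega\subset\mathbb R^d$, and "r.e." for recursively enumerable.

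**Definition II.1.** A function $s:\Omega_c\to\mathbb R^N$ is *Borel–Turing computable* if a Turing machine turns every computable representation of every $\omega\in\Omega_c$ into a representation of $s(\omega)$. It is *Banach–Mazur computable* if it maps computable sequences in $\Omega$ to computable sequences.

The first property implies the second. We call an auxiliary function $u:\mathbb R^d\to\mathbb R$ *computable* if a machine evaluates it on all representations of all real inputs. Finitely many strict inequalities between such functions define an r.e. union of rational open balls. Conversely, each such union equals $\{u>0\}$ for a computable $u$ with values in $[0,1]$; see [20].

### B. Definable Sets

**Definition II.2.** Fix finitely many computable real constants. A set or map is *definable* if it is described by a first-order formula in $+,\cdot,<,\exp$, the integers and these constants. It is *semialgebraic* if $\exp$ is not needed. A *definable family* consists of the slices of a definable set.

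The real exponential field is o-minimal [21]. We use the following consequences, which hold with parameters and uniformly in families [22].

- **(O1)** Every definable set is a finite union of disjoint cells, which can be chosen so that given definable maps are continuous on each. Cells are locally closed. Two points of a cell are joined in it by a continuous path definable from the cell and the points.
- **(O2)** Points of nonempty definable sets, and representatives of definable equivalence classes, can be chosen definably.
- **(O3)** Closure preserves dimension. If $X\subset P\ne\emptyset$, the boundary of $X$ relative to $P$ has dimension less than $\dim P$. By Baire's theorem, a definable set covered by countably many sets of dimension less than $k$, each definable with parameters, has dimension less than $k$.

### C. Computing with Definable Sets

The next lemma lets us work without a decision procedure for the exponential field. It is proved in Section IV-D.

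**Lemma II.3.** *There is a computable dense sequence $(\xi_n)$ in $\mathbb R$ such that, for each definable $X\subset\mathbb R^k$, the set $\{(n_1,\dots,n_k):(\xi_{n_1},\dots,\xi_{n_k})\in X\}$ is recursive.*

For semialgebraic problems with rational coefficients, one may omit $\exp$ throughout and take an enumeration of $\mathbb Q$.

We call the $\xi_n$ *grid numbers*. Machines receive them by their indices. *Balls* are open, and a *grid ball* has grid numbers as its radius and center coordinates. The whole space also counts as a grid ball. An object is *grid definable* if it is definable with grid numbers as parameters. Lemma II.3 and (O2) give two rules.

- **(G1)** Any fixed first-order statement about a tuple of grid numbers is decidable. Hence the values of a definable map at grid tuples form a computable sequence.
- **(G2)** Every nonempty grid definable set contains a grid definable point. Hence such points are dense in it.

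## III. Inverse Problems

### A. Reconstruction Maps

For a sampling operator $A\in\mathbb C^{m\times N}$ and measurements $y\in\mathbb C^m$, square-root lasso has the reconstruction map

$$\Xi_{\mathrm{la},\lambda}(A,y)=\operatorname*{arg\,min}_{x\in\mathbb C^N}\ \lambda\|x\|_{1}+\|Ax-y\|. \tag{la}$$

Phase retrieval over $\mathbb F\in\{\mathbb R,\mathbb C\}$ observes only the entrywise moduli $|Ax|$ for a fixed $A\in\mathbb F^{m\times N}$. On the set of attainable measurements, its reconstruction map is

$$\Xi_{\mathrm{pr}}(y)=\{x\in\mathbb F^N:|Ax|=y\}. \tag{pr}$$

### B. The Problem Setting

**Definition III.1.** A *tame problem* is a multi-valued map $\Xi:\Omega\rightrightarrows\mathbb R^N$ on a nonempty set $\Omega\subset\mathbb R^d$, with nonempty values and definable graph.

Being a minimizer is a first-order condition. Tame problems therefore include basis pursuit, total variation, sparsity and rank constraints, and Poisson likelihoods. They also include priors given by ReLU, sigmoid or softmax networks, and the training of a fixed architecture of this kind. The sampling operator may be fixed or part of the input.

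A *selection* on $T\subset\Omega$ is a map $s$ with $s(\omega)\in\Xi(\omega)$ for all $\omega\in T$.

**Definition III.2** (following [1]). The problem $\Xi$ is *solvable* in the Banach–Mazur or Borel–Turing sense if it has a selection on $\Omega_c$ that is computable in that sense.

To measure approximability, put $\Xi^\delta(\omega)=\{x:\operatorname{dist}(x,\Xi(\omega))\le\delta\}$. The *optimal accuracy* is

$$\delta^*(\Xi)=\inf\{\delta\in\mathbb Q_{>0}:\ \Xi^\delta\text{ is Banach–Mazur solvable}\}\in[0,\infty].$$

The *error* of a map $\Phi$ on $\Omega$ is $\sup_{\omega\in\Omega}\operatorname{dist}(\Phi(\omega),\Xi(\omega))$.

An arbitrary set $T\subset\mathbb R^d$ has *covering dimension at most one* if every open cover of $T$ has a countable open refinement in which no three members have a common point. Countable unions of compact sets of this kind again have this property [23].

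## IV. Main Results

Our first theorem characterizes solvability by a condition in which computation does not appear.

**Theorem IV.1.** *For a tame problem $\Xi:\Omega\rightrightarrows\mathbb R^N$, the following are equivalent.*

*(i) $\Xi$ is solvable in the Banach–Mazur sense.*

*(ii) $\Xi$ is solvable in the Borel–Turing sense.*

*(iii) $\Xi$ has a continuous selection on every subset of $\Omega$ of covering dimension at most one.*

We may thus speak simply of solvable problems. The proof yields a fourth equivalent condition, which is first-order.

**Theorem IV.2.** *There is an algorithm which, given a formula with rational coefficients for a semialgebraic problem $\Xi$,*

*(a) decides whether $\Xi$ is solvable and, if so, outputs a Turing machine that solves it;*

*(b) computes $\delta^*(\Xi)$ exactly, this value being a real algebraic number or $\infty$.*

*Given such a formula for a family $(\Xi_t)$ of problems, it computes a quantifier-free formula that holds for a computable parameter $t$ exactly when $\Xi_t$ is solvable.*

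**Remark IV.3.** If $t$ is the sampling operator, the last statement describes all tractable operators of a given size by polynomial inequalities. If $t$ specifies a ball of inputs, it describes all balls on which a given problem is solvable.

For convex problems, the characterization also settles when networks exist and can be trained.

**Corollary IV.4.** *Let $\Xi$ be tame with closed convex values. Then $\Xi$ is solvable if and only if it has a continuous selection on $\Omega$. Moreover, $\delta^*(\Xi)$ is the infimum of the errors of all continuous maps. If $\Omega$ is compact, there is an algorithm which, for every rational $\delta>\delta^*(\Xi)$, outputs a ReLU network with rational weights and error at most $\delta$.*

As an illustration, we obtain the exact value of the quantity that is bounded below by $1/8$ in [1] for $\lambda<5/4$.

**Corollary IV.5.** *Let $N\ge2$, and let $\lambda>0$ and $K>\lambda\sqrt N$ be rational. On the inputs with operator norm $\|A\|\le K$ and $\|y\|\le1$,*

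$$\delta^*(\Xi_{\mathrm{la},\lambda})=\lambda^{-1}\sqrt{1-1/N}.$$

Convexity cannot be dropped from Corollary IV.4.

**Corollary IV.6.** *Let $N\ge2$, and let $A\in\mathbb F^{m\times N}$ be computable and such that $|Ax|$ determines $x$ up to a factor of modulus one.*

*(a) If $\mathbb F=\mathbb C$, then $\Xi_{\mathrm{pr}}$ is solvable. Nevertheless, every continuous map has error at least $1$ on the measurements of unit vectors.*

*(b) If $\mathbb F=\mathbb R$, then every Banach–Mazur computable map has error at least $1$ on the computable measurements of unit vectors.*

The bound for continuous maps in (a) is a familiar kind of symmetry obstruction; compare [24].

### A. Proof of the Characterization

#### 1) Architecture of the Proof

- We replace the graph of $\Xi$ by a space $Y_\Xi$. A point of this space is a solution together with a consistent choice of connected components of the nearby solution sets. The construction ends after $d+1$ steps.
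- The fourth condition is that $Y_\Xi$ has a *global sheet*: an open subset consisting of one component of each fiber.
- Each of (i) and (iii) provides a selection that lifts to $Y_\Xi$, and the lift determines a global sheet.
- Conversely, we thin a global sheet repeatedly while keeping its fibers connected. This works over one-dimensional sets, and works effectively over the computable inputs.

#### 2) Sheets

**Definition IV.7.** Let $D\subset\Omega$ be definable and relatively open. A *model over $D$* is a definable set $Y$ equipped with

- a second countable topology that has a definable family as a base, and
- continuous definable maps $\pi:Y\to D$ and $\phi:Y\to\mathbb R^N$ with $\phi(p)\in\Xi(\pi(p))$.

The topology need not be Euclidean or Hausdorff. For $W\subset Y$, write $W_\omega=W\cap\pi^{-1}(\omega)$ and $W|_U=W\cap\pi^{-1}(U)$.

Let $B\subset\mathbb R^d$ and $V\subset\mathbb R^N$ be balls. A *sheet in $V$ over $B$* is an open set $W\subset Y|_B$ such that $W_\omega$ is a connected component of $Y_\omega\cap\phi^{-1}(V)$ for every $\omega\in B\cap D$. The balls are part of the data. The sheet is a *grid sheet* if both are grid balls, and *global* if both are the whole space. A model is an *unfolding* if its sheets form a base of its topology.

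The fibers of a sheet over $B\cap D$ are nonempty. If $B\cap D=\emptyset$, the empty set is the only sheet.

**Lemma IV.8.** *Let $Y$ be a model over $D$.*

*(a) The members of a definable family of subsets of $Y$ have boundedly many components, and these form a definable family.*

*(b) Uniformly in $B$ and $V$, the set $B\cap D$ has a definable partition into boundedly many cells $C$ with the following property. There are continuous definable maps $\sigma_1,\dots,\sigma_{n(C)}:C\to Y$ that pick exactly one point from each component of $Y_\omega\cap\phi^{-1}(V)$.*

*(c) The sheets in $V$ over $B$ are bounded in number and form a definable family. Each is determined by its fibers over one point from each cell.*

*Proof.* For a nonempty definable $P\subset Y$, give $P$ the Euclidean topology. Let $P'$ be the definable set of points at which the inclusion $P\to Y$ is discontinuous. Choose a countable base $(O_n)$ within the definable base. Every point of $P'$ lies in the Euclidean boundary of some $O_n\cap P$ relative to $P$. Hence $\dim P'<\dim P$ by (O3). Iterating from $P=Y$, we partition $Y$ into finitely many definable sets $P_j$ whose inclusions are continuous.

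For (a), take a member $X$ of the family and decompose the sets $X\cap P_j$ into cells. These cells are connected in $Y$. Link two cells if one meets the closure in $Y$ of the other, which is a definable condition. The components of $X$ are the unions of cells over the components of this finite graph.

For (b), choose points in the components by (a) and (O2). By (O1), we may take cells on which the number of choices is constant and each choice is Euclidean continuous with values in a single $P_j$.

For (c), let $W$ be a sheet. The open sets $\sigma_i^{-1}(W)$ partition the connected set $C$, so one of them equals $C$. Thus $W$ is specified by one index for each cell. Whether such a specification gives an open set is a first-order condition. ∎

We choose one *sample point* definably in each cell. A sheet is now coded by $B$, $V$ and an index from a fixed finite set. Rule (G1) therefore applies to statements about any fixed number of grid sheets.

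In an unfolding, $\pi$ is open. Consequently, **two open sets that meet over $\omega$ meet over all inputs near $\omega$.** We also use the chain property of connected sets: in an open cover, any two members that meet the set are joined by a finite chain of members in which neighbors intersect within the set.

**Lemma IV.9.** *Let $Y$ be an unfolding.*

*(a) A sheet over $B$ that is contained in $\phi^{-1}(V)$ lies in a unique sheet in $V$ over $B$.*

*(b) Every $p\in\phi^{-1}(V)$ lies in a sheet in $V$ over a grid ball. Every point has a neighborhood base of grid sheets whose two balls are arbitrarily small.*

*Proof.* For (a), enlarge each fiber of the given sheet $W$ to the component of $Y_\omega\cap\phi^{-1}(V)$ containing it. We must show that the result is open. Let $p$ be one of its points, over $\omega$. There is a chain of sheets $W=W_0,\dots,W_L\ni p$ inside $\phi^{-1}(V)$ in which neighbors meet over $\omega$. They then meet over all inputs in a neighborhood $U$ of $\omega$. Their fibers are connected, so $W_L|_U$ lies in the enlarged set.

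For (b), take a sheet around $p$ inside $\phi^{-1}(V)$, restrict it to a small grid ball, and apply (a). To stay inside a given sheet $W'\ni p$ in $V'$, take a small grid ball $V\subset V'$ around $\phi(p)$ and start with a sheet inside $W'$. ∎

#### 3) Construction of the Unfolding

**Lemma IV.10.** *Let $Y$ be an unfolding over $D$, and let $Z=\Omega\setminus D\ne\emptyset$. The construction below extends $Y$ to an unfolding $Y^+$ over a set $D^+\supset D$ with $\dim(\Omega\setminus D^+)<\dim Z$.*

*Proof.* **Part 1: Points.** Let $\omega\in Z$. Identify two sheets in $V$ over balls containing $\omega$ if they agree over a smaller ball containing $\omega$. Let $\mathcal G(\omega,V)$ be the resulting set of *germs*. Finitely many germs can be represented over a common ball, so Lemma IV.8(c) bounds the size of $\mathcal G(\omega,V)$ by a constant. For $V\subset V'$, Lemma IV.9(a) gives a map $\mathcal G(\omega,V)\to\mathcal G(\omega,V')$.

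A *branch* at $(\omega,x)$ is a family $g=(g_V)_{V\ni x}$ of germs compatible with these maps. Put

$$\widehat Y=Y\ \sqcup\ \{(\omega,x,g):\ \omega\in Z,\ x\in\Xi(\omega),\ g\text{ a branch at }(\omega,x)\},$$

with $\pi(\omega,x,g)=\omega$ and $\phi(\omega,x,g)=x$.

To code branches definably, it suffices to consider the balls $V_r$ of radius $r$ centered at $x$. Call a germ in $\mathcal G(\omega,V_r)$ *persistent* if it has a preimage at every smaller radius. Since the sets of germs are finite, the persistent germs are exactly those that occur in branches. Since their sizes are bounded, there are finitely many branches, and a single small radius distinguishes them all.

Each branch is therefore coded by a radius and a persistent germ that has exactly one persistent preimage at every smaller radius. Being a code, coding the same branch, and having $g_V$ represented by a given sheet are all first-order conditions. By (O2), we may regard $\widehat Y$ as a definable set.

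**Part 2: Topology.** For a sheet $W$ of $Y$ in $V$ over $B$, put

$$\widehat W=W\cup\{(\omega,x,g):\ \omega\in B\cap Z,\ x\in V,\ g_V\text{ is the germ of }W\}.$$

Suppose that $(\omega,x,g)\in\widehat W_1\cap\widehat W_2$, where $W_i$ is a sheet in $V_i$ over $B_i$. Choose a grid ball $V\subset V_1\cap V_2$ around $x$. Over a small enough grid ball $B\subset B_1\cap B_2$, the germ $g_V$ has a representative $W\subset W_1\cap W_2$. Compatibility of branches gives

$$(\omega,x,g)\in\widehat W\subset\widehat W_1\cap\widehat W_2.$$

For points of $Y$, the same conclusion follows by taking grid sheets over balls that miss $Z$.

Thus the sets $\widehat W$ form a definable base of a topology, and those coming from grid sheets form a countable base. The maps $\pi$ and $\phi$ are continuous, and $Y$ is an open subspace with its original topology. Hence $\widehat Y$ is a model over $\Omega$.

For $\omega\in B\cap Z$, the value of $g_V$ partitions $\widehat Y_\omega\cap\phi^{-1}(V)$ into relatively open sets. Therefore

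$$\text{every component of }\widehat W_\omega\text{ is a component of }\widehat Y_\omega\cap\phi^{-1}(V). \tag{1}$$

**Part 3: Dimension.** Call $\omega\in Z$ *bad* if some point of $\widehat Y_\omega$ has no neighborhood base consisting of sheets of $\widehat Y$. By Lemma IV.8(c), the bad set is definable. We show that its dimension is less than $\dim Z$.

Fix a grid sheet $W$ of $Y$ in $V$ over $B$. By Lemma IV.8(a), write

$$\widehat W|_Z=X^1\sqcup\dots\sqcup X^n,$$

where the $X^i$ are grid definable and each fiber $X^i_\omega$ is empty or a component of $\widehat W_\omega$. For $p\in X^i_\omega$, consider the condition

$$\text{some basic open }O\ni p\text{ satisfies }\emptyset\ne O_{\omega'}\subset X^i\text{ for all }\omega'\in Z\text{ near }\omega. \tag{2}$$

Let $E_W$ be the grid definable set of $\omega$ for which (2) fails for some $i$ and $p$.

There are only finitely many components, so $X^i_\omega$ is open in $\widehat Y_\omega$. Hence there is a grid sheet $W'$ with $p\in\widehat{W'}_\omega\subset X^i$. If (2) fails, then $\omega$ lies in the boundary, relative to $Z$, of

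$$\{\omega'\in Z:\ \emptyset\ne\widehat{W'}_{\omega'}\subset X^i\}.$$

There are countably many such sets. By (O3), $\dim\overline{E_W}<\dim Z$.

Now let $\omega\notin\overline{E_W}$ and $p\in X^i_\omega$. Choose a ball $B'\subset B$ around $\omega$ that misses $E_W$ and such that $X^i$ has nonempty fibers over $B'\cap Z$. Condition (2) holds at all points of $X^i|_{B'}$. Intersecting the sets $O$ in (2) with $\widehat W$ shows that $(W\cup X^i)|_{B'}$ is open. By (1), it is a sheet of $\widehat Y$. It contains $p$ and lies in $\widehat W$.

All bad points thus lie in the countable union of the sets $\overline{E_W}$, and (O3) proves the claim. Remove the closure of the bad set from $\Omega$ to obtain $D^+$, and put $Y^+=\widehat Y|_{D^+}$. ∎

Start with the empty unfolding $Y_0$ over $D_0=\emptyset$. Lemma IV.10 produces unfoldings $Y_k$ over $D_k$, and we make no further change once $D_k=\Omega$. Then $D_{d+1}=\Omega$, and we put $Y_\Xi=Y_{d+1}$.

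#### 4) From a Selection to a Global Sheet

Choosing a point definably in each grid ball that meets $\Omega$ gives a computable dense sequence $(q_i)$ in $\Omega$.

**Lemma IV.11.** *Let $s:\Omega_c\to\mathbb R^N$ be Banach–Mazur computable.*

*(a) Let $R\subset\mathbb N^2$ be recursive. Let points $\omega_n\in\Omega$, rationals $\eta_n>0$, and points $\omega_{n,j}\in\Omega$ for $(n,j)\in R$ be computable from their indices, with*

$$\|\omega_{n,j}-\omega_n\|\le2^{-j},\qquad\|s(\omega_{n,j})-s(\omega_n)\|>\eta_n.$$

*Then $\{n:\exists j\ (n,j)\in R\}$ is recursive.*

*(b) The map $s$ is continuous.*

*Proof.* For (a), let $\hat\omega_n=\omega_{n,j}$ for the least $j$ with $(n,j)\in R$, and let $\hat\omega_n=\omega_n$ if there is none. This sequence is computable, since precision $2^{-k}$ only requires checking $j\le k$. The numbers $\|s(\hat\omega_n)-s(\omega_n)\|$ then form a computable sequence. Each is either zero or larger than $\eta_n$, and we can decide which.

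For (b), fix $\omega\in\Omega_c$ and a rational $\eta>0$. Suppose that $\|s(q_i)-s(\omega)\|>\eta$ for points $q_i$ arbitrarily close to $\omega$. A search finds such a point within distance $2^{-j}$ for every $j$. Apply (a) with $\omega_n=\omega$ and the relation "machine $n$ halts at step $j$". This decides the halting problem, which is impossible. Hence $s(q_i)\to s(\omega)$ as $q_i\to\omega$. Since this holds at every $\omega\in\Omega_c$ and the $q_i$ are dense, $s$ is continuous. ∎

We now treat conditions (i) and (iii) together.

- In case (i), let $T=\Omega_c$ and let $s$ be a Banach–Mazur computable selection.
- In case (iii), let $T$ be the union of the images of all grid definable continuous paths $[0,1]\to\Omega$. There are countably many, and each is a finite union of points and arcs. So $T$ has covering dimension at most one. Let $s$ be a continuous selection on $T$.

In both cases $s$ is continuous, and $T$ contains all grid definable points of $\Omega$. We will prove the following statements by induction on $k$.

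- **(L1)** There is a continuous *lift* $\tilde s:T\cap D_k\to Y_k$ with $\pi\circ\tilde s=\mathrm{id}$ and $\phi\circ\tilde s=s$.
- **(L2)** In case (i), for every definable map $f$ into $D_k$, the relation $\tilde s(f(\xi))\in W$ between grid tuples $\xi$ and grid sheets $W$ of $Y_k$ is r.e.

**Lemma IV.12.** *Assume (L1) and (L2) for $k$. Let $B,V$ be grid balls with $s(T\cap B)\subset V$. Then exactly one sheet of $Y_k$ in $V$ over $B$ contains $\tilde s(T\cap B\cap D_k)$.*

*Proof.* Take a cell $C$ and maps $\sigma_i$ from Lemma IV.8(b). For $\omega\in T\cap C$, let $\ell(\omega)$ be the index $i$ for which $\tilde s(\omega)$ and $\sigma_i(\omega)$ lie in the same component. By Lemma IV.9(b),

$$\ell(\omega)=i\iff\text{some grid sheet in }V\text{ contains }\tilde s(\omega)\text{ and }\sigma_i(\omega). \tag{3}$$

Thus $\ell$ is locally constant. We claim that it is constant. Otherwise, by (G2), it differs at two grid definable points. Join them by a grid definable path $\gamma:[0,1]\to C$. In case (iii), the path lies in $T$, which is a contradiction.

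In case (i), we can compute $\ell(\gamma(a))$ for grid numbers $a\in(0,1)$ by (3), (L2) and (G1). Choose grid numbers $a<b$ at which these values differ. Repeatedly split $[a,b]$ at a grid number in its middle third, keeping a part whose endpoints have different values. The intervals shrink to a point $t$. The point $\gamma(t)$ is computable, since (G1) lets us search for a small grid ball containing $\gamma([a,b])$. So $\gamma(t)\in T$, but $\ell$ is not locally constant there. This proves the claim.

Over each cell, take the components marked by the constant index, and let $W$ be their union. This set is grid definable and contains $\tilde s(T\cap B\cap D_k)$. It remains to show that it is open.

Let $\omega\in B\cap D_k$ be grid definable, and choose a grid sheet $W'$ in $V$ containing $\tilde s(\omega)$. By continuity, $W$ and $W'$ have the same fibers over the points of $T$ in a small grid ball around $\omega$. By (G2), they have the same fibers over that entire ball. Hence all points of $W_\omega$ are interior to $W$. The set of $\omega$ for which $W_\omega$ contains a non-interior point is grid definable and has no grid definable point. By (G2), it is empty.

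Uniqueness follows from Lemma IV.8(c), since the sample points lie in $T$. ∎

**Lemma IV.13.** *Each of (i) and (iii) implies that $Y_\Xi$ has a global sheet.*

*Proof.* Statements (L1) and (L2) are vacuous for $k=0$. Assume them for $k$, and use the notation of Lemma IV.10 with $Y=Y_k$.

**Part 1: Extending the lift.** Let $\omega\in T\cap Z$. For a grid ball $V\ni s(\omega)$, choose a grid ball $B\ni\omega$ with $s(T\cap B)\subset V$. Let $g_V$ be the germ of the sheet $W$ given by Lemma IV.12. By uniqueness, these germs are independent of $B$ and compatible in $V$. They determine a branch $g$, and we put $\tilde s(\omega)=(\omega,s(\omega),g)$.

With this definition, $\tilde s(T\cap B)\subset\widehat W$. These sets $\widehat W$ form a neighborhood base at $\tilde s(\omega)$. So the extended lift is continuous, and its restriction to $D_{k+1}$ satisfies (L1).

**Part 2: Computing the branch.** Assume case (i), and let $\omega=f(\xi)$ as in (L2) for $k+1$. Each grid sheet of $Y_{k+1}$ is the union of the sets $\widehat W$ it contains, with $W$ a grid sheet of $Y_k$. These inclusions are decidable. It therefore suffices to show that $\tilde s(\omega)\in\widehat W$ is an r.e. relation.

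We can decide whether $\omega\in D_k$, in which case the induction hypothesis applies. We can also decide equality of germs at $\omega$. So it remains to compute a representative of $g_V$ when $\omega\in Z$ and $s(\omega)\in V$. The difficulty is that $s$ need not have a computable modulus of continuity.

Enumerate all triples $(\xi,V,\eta)$ for which $\omega=f(\xi)\in Z$, the number $\eta>0$ is rational, and the closed ball of radius $\eta$ around $s(\omega)$ lies in the grid ball $V$. For each triple, compute nested grid balls $B_j\ni\omega$ of diameter at most $2^{-j}$. Let $S_j$ be the set of sample points of $Y_k$ for $(B_j,V)$. For each $j$, run two searches in parallel until one succeeds.

1. Search for $q_i\in B_j$ with $\|s(q_i)-s(\omega)\|>\eta$.
2. Search for a sheet $W_j$ of $Y_k$ in $V$ over $B_j$ that contains $\tilde s(S_j\cup S_{j+1})$.

The second search is effective by (L2) for $k$. If the first never succeeds, then $s(T\cap B_j)\subset V$ by continuity and density. The second then succeeds by Lemma IV.12. So the procedure always stops. Call $j$ an *alarm* if it stops through the first search.

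By continuity of $s$, there are only finitely many alarms. Apply Lemma IV.11(a), with $n$ ranging over pairs consisting of a triple and an integer $J$. It lets us decide whether there is an alarm $j\ge J$. We can therefore compute a $J$ for which there is none.

For $j\ge J$, the sheets $W_j|_{B_{j+1}}$ and $W_{j+1}$ agree over $S_{j+1}$, and hence are equal. For large $j$, the sheet $W_j$ is the one given by Lemma IV.12, because the two agree over $S_j$. Thus $W_J$ represents $g_V$, and (L2) follows.

Finally, apply Lemma IV.12 with $k=d+1$, $B=\mathbb R^d$ and $V=\mathbb R^N$. ∎

#### 5) From a Global Sheet to an Algorithm

Let $H\subset(1/2,1)$ consist of the numbers $\frac23+\sum_{e\ge1}b_e3^{-e-1}$, where $b_e\in\{0,1\}$ differs from the output of machine $e$ on input $e$ whenever that machine halts. This is a nonempty closed null set whose complement is an r.e. union of intervals. It has no computable point, since the digits of such a point would be computed by some machine $e$.

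Choose a computable $h:\mathbb R\to[0,1]$ with zero set $H$, and put

$$\Omega^*=\{\omega\in\Omega:\ \|\omega-c\|/r\notin H\text{ for all }c\in\mathbb Q^d,\ r\in\mathbb Q_{>0}\}.$$

Then $\Omega_c\subset\Omega^*$, and $\Omega\setminus\Omega^*$ is a Lebesgue null set.

In this subsection, $T$ is either a nonempty subset of $\Omega$ of covering dimension at most one, or $T=\Omega^*$. We call the latter the *effective case*.

**Lemma IV.14.** *Let a sequence of balls cover $T$. There are continuous functions $u_1,u_2,\ldots:T\to[0,1]$, each vanishing outside an assigned ball of the sequence, such that at every point of $T$ exactly one or two of them are positive. In the effective case, the assignment and computable functions $u_\alpha$ on $\mathbb R^d$ can be obtained from a program for the sequence.*

*Proof.* For covering dimension at most one, this follows from the definition.

In the effective case, list the balls with rational center $c_i$ and radius $r_i$ whose closures lie in a given ball. Put $f_i(\omega)=\|\omega-c_i\|/r_i$. The sets $\{f_i<1/2\}$ cover $T$. Hence the computable function

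$$\kappa=\sum_{i\ge1}2^{-i}\max\{\tfrac12-f_i,0\}\prod_{j<i}h(f_j)$$

takes values in $(0,1/2]$ on $T$. For each $n\ge1$, search for a rational $a_n\in(1/2,1)$ with $h(a_n)<2^{-n}$. Define

$$U_{n,i}=\{2^{-n}<\kappa<2^{2-n},\quad f_i<a_n,\quad f_j>a_n\text{ for all }j<i\}.$$

For fixed $n$ these sets are disjoint, and each value of $\kappa$ allows at most two values of $n$. So no point lies in three of the sets.

For $\omega\in T$, take $n$ with $2^{-n}<\kappa(\omega)<2^{2-n}$. Some $i$ satisfies $f_i(\omega)<1/2$ and $h(f_j(\omega))>2^{-n}$ for all $j<i$. In particular, $f_j(\omega)\ne a_n$ for $j<i$. The least $i'$ with $f_{i'}(\omega)<a_n$ therefore satisfies $\omega\in U_{n,i'}$.

Each $U_{n,i}$ lies in a given ball and equals $\{u>0\}$ for a computable $u$, uniformly in $n$ and $i$. ∎

Now fix any unfolding $Y$ over $\Omega$. A *tube* is a sequence of grid sheets whose union $\mathcal W$ has a nonempty connected fiber over every point of $T$. In the effective case, we require the sequence to be computable.

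The graph of $\Xi$ need not be closed. Decompose its complement in $\mathbb R^{d+N}$ into cells $C$, and put

$$F_r=\bigcup_C\{z\in\overline C:\ \operatorname{dist}(z,\overline C\setminus C)\ge r\}.$$

These closed sets exhaust the complement as $r\downarrow0$. Call a sheet in $V$ over $B$ *$r$-small* if $B$ is bounded, $\operatorname{diam}V\le r$, and $B\times\overline V$ misses $F_r$. By Lemma IV.9(b), the $r$-small grid sheets form a base.

**Lemma IV.15.** *For every tube $\mathcal W$ and grid number $r>0$, there is a tube $\mathcal W'\subset\mathcal W$ of $r$-small sheets such that, over each point of $T$, its fiber is the union of the fibers of at most two $r$-small sheets. In the effective case, $\mathcal W'$ can be computed from $\mathcal W$ and $r$.*

*Proof.* List all $r$-small grid sheets $W_k$, over balls $B_k$, that are contained in a member of $\mathcal W$. Their union is $\mathcal W$. Write $\frac12B_k$ for the concentric ball of half the radius.

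A *chain over $B$* is a sequence $W_{c_0},\dots,W_{c_L}$, with $L\ge1$ and $B\subset B_{c_l}$ for all $l$, in which neighbors meet over every point of $B\cap\Omega$. List all pairs $(B,k)$, with $B\subset\frac12B_k$ a grid ball, such that for each $j\le k$ either

- $B$ misses $\frac12B_j$, or
- there is a chain over $B$ from $W_j$ to $W_k$.

In the effective case, both lists are r.e. by (G1).

The listed balls $B$ cover $T$. Indeed, let $\omega\in T$. Since the first list is closed under restriction to smaller grid balls, there is a $k$ with $\omega\in\frac12B_k$. If $j\le k$ and $\omega\notin B_j$, then small balls around $\omega$ miss $\frac12B_j$. If $\omega\in B_j$, connectedness of $\mathcal W_\omega$ gives a chain whose neighbors meet over $\omega$. This is a chain over all sufficiently small balls around $\omega$.

Apply Lemma IV.14, and let $(B^\alpha,k_\alpha)$ be the pair assigned to $u_\alpha$. Put

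$$v_\alpha=\frac{2^{-\alpha}u_\alpha}{\sum_\beta2^{-\beta}u_\beta}.$$

Suppose that $\alpha<\beta$ and $B^\alpha\cap B^\beta\ne\emptyset$. Of the two pairs, the one with the larger index $k$ supplies a chain from $W_{c_0}=W_{k_\alpha}$ to $W_{c_L}=W_{k_\beta}$. Fix one such chain for each $\alpha,\beta$. Let $\mathcal W'$ be the union of all the sets

$$W_{k_\alpha}\big|_{\{v_\alpha>2/3\}}\qquad\text{and}\qquad W_{c_l}\big|_{\{v_\alpha>0,\ v_\beta>0,\ |L(3v_\beta-1)-l|<1\}}.$$

Over $T$, each of these is a union of restrictions to grid balls, which we take as the members of $\mathcal W'$. In the effective case, they can be enumerated.

Let $\omega\in T$. If only $u_\alpha$ is positive at $\omega$, then only $W_{k_\alpha}$ contributes to $\mathcal W'_\omega$. If $u_\alpha$ and $u_\beta$ are positive, put $t=L(3v_\beta(\omega)-1)$. Exactly $W_{c_0}$ contributes when $t\le0$, and exactly $W_{c_L}$ contributes when $t\ge L$. Otherwise, one member or two neighboring members of the chain contribute. In all cases, the fiber is nonempty, connected and of the required form. ∎

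**Lemma IV.16.** *If some unfolding over $\Omega$ has a global sheet, then (ii) and (iii) hold. The machine in (ii) computes a selection on all of $\Omega^*$.*

*Proof.* The global sheet is a tube $\mathcal W^0$. Apply Lemma IV.15 repeatedly, with grid numbers $0<r_n<2^{-n}$, to obtain tubes $\mathcal W^0\supset\mathcal W^1\supset\cdots$.

For $\omega\in T$ and $n\ge1$, the sets $\overline{\phi(\mathcal W^n_\omega)}$ are nonempty, compact and nested, with diameters at most $2r_n$. Let $s(\omega)$ be their common point. The pair $(\omega,s(\omega))$ lies in none of the sets $F_{r_n}$, so $s(\omega)\in\Xi(\omega)$.

If a member of $\mathcal W^n$ is a sheet in $V$ over $B$, then $s$ stays within $3r_n$ of the center of $V$ on $T\cap B$. Hence $s$ is continuous. In the effective case, a machine searches for such a member with $\omega\in B$ and outputs an approximation of that center. This computes $s(\omega)$ from any representation of $\omega$. ∎

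*Proof of Theorem IV.1.* Condition (ii) implies (i). By Lemma IV.13, each of (i) and (iii) implies that $Y_\Xi$ has a global sheet. By Lemma IV.16, this implies both (ii) and (iii). ∎

### B. Proof of Decidability

*Proof of Theorem IV.2.* Every set constructed in Lemmas IV.8 and IV.10 arises from earlier ones through a first-order formula, a cell decomposition or a definable choice. These operations are effective for semialgebraic sets with rational coefficients [25]. The bounds on the numbers of components and sheets are read off from the cell decompositions. The countability arguments need not be executed: they only show that the iterations stop within the ambient dimension plus one steps.

We can thus compute formulas for $Y_\Xi$ and its sheets. By Lemma IV.8(c), the existence of a global sheet is a first-order sentence, which Tarski's algorithm decides. With the rationals as grid numbers, (G1) is uniform in the formula. Lemmas IV.14–IV.16 then produce the solver. This proves (a).

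For a family, carry $t$ along as a tuple of free variables, placed first in every cell decomposition. The bounds on the numbers of iterations do not depend on $t$. Quantifier elimination gives the required formula, and it is correct for every computable $t$ because $\Xi_t$ is then tame.

Apply this to the family $(\Xi^\delta)_{\delta>0}$. We obtain a finite union of points and intervals with algebraic endpoints. The infimum of its rational points is $\delta^*(\Xi)$, which proves (b). ∎

### C. Proofs of the Corollaries

*Proof of Corollary IV.4.* A continuous selection on $\Omega$ gives (iii). Conversely, let $W$ be a global sheet of $Y_\Xi$. Since $\pi$ is open, the map $\omega\mapsto\phi(W_\omega)$ is lower semicontinuous. So is its closed convex hull, which is contained in $\Xi$. By Michael's theorem [12], a lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\mathbb R^N$ has a continuous selection. Applying this equivalence to the problems $\Xi^\delta$ proves the statement about $\delta^*$.

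Now let $\Omega$ be compact and $\delta>\delta^*(\Xi)$. ReLU networks with rational weights are uniformly dense in the continuous maps on $\Omega$, so one of them has error less than $\delta$. Fix a closed rational cube containing $\Omega$. Search for a network $\Phi$, a grid number $\delta'<\delta$, and finitely many pairs of bounded grid balls $(B_i,V_i)$ such that

- the balls $B_i$ cover the cube;
- $\Phi(\overline{B_i})\subset V_i$;
- $V_i\subset\Xi^{\delta'}(\omega)$ for all $\omega\in B_i\cap\Omega$.

The first two conditions are r.e., and the third is decidable by (G1). Together they certify the error bound. By uniform continuity, every network with error less than $\delta$ has such a certificate, so the search stops. ∎

*Proof of Corollary IV.5.* Put $\rho=\lambda^{-1}\sqrt{1-1/N}$. On a solution set, the objective is a constant sum of convex functions, so each $|x_j|$ is affine there. Hence the $j$-th coordinates of all solutions lie on one ray $\theta_j[0,\infty)$ with $|\theta_j|=1$. Also $\|x\|_1\le1/\lambda$. The solution set therefore lies in the simplex with vertices $0$ and $\theta_je_j/\lambda$. This simplex lies within distance $\rho$ of $\theta/(\lambda N)$.

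The graph of $\Xi_{\mathrm{la},\lambda}$ is compact. For every $\delta>\rho$, the same center is thus within $\delta$ of all nearby solution sets. By convexity, a partition of unity combines these centers into a continuous map with error at most $\delta$.

For the lower bound we use the inputs of [1], [2]. Take $\lambda<a<K/\sqrt N$ and $y=e_1$. Let the first row of $A$ be $(a,\dots,a)+te_j^{\mathsf T}$, and let the other rows vanish. For small $t>0$, the unique solution is $e_j/(a+t)$. At $t=0$, a continuous map with error $\delta$ must therefore take a value within $\delta$ of every $e_j/a$. Averaging the squared distances gives $\delta\ge a^{-1}\sqrt{1-1/N}$. Let $a\downarrow\lambda$ and apply Corollary IV.4. ∎

*Proof of Corollary IV.6.* For (a), take $Y=\mathbb C^N$, $\pi(x)=|Ax|$ and $\phi(x)=x$. Since $A$ is injective, $\pi$ is proper and hence a quotient map onto $\Omega$. Its fibers are the orbits of the circle group, so $\pi$ is open. Each fiber is a point or a round circle, and its intersection with a ball is empty or connected. Thus $V|_B$ is a sheet whenever $B\cap\Omega\subset\pi(V)$. So $Y$ is an unfolding and is itself a global sheet, and Lemma IV.16 applies.

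For a unit vector $x$, the inequality $\operatorname{dist}(z,\Xi_{\mathrm{pr}}(|Ax|))<1$ forces $\langle x,z\rangle\ne0$. If $\Phi$ is continuous, then

$$x\longmapsto\langle x,\Phi(|Ax|)\rangle \tag{4}$$

is an odd continuous map from $S^{2N-1}$ to $\mathbb R^2$. It has a zero by the Borsuk–Ulam theorem.

For (b), restrict the inputs to the measurements of the unit circle in the first two coordinates. This input set has dimension at most one. On it, consider the tame problem $y\mapsto\{z:\operatorname{dist}(z,\Xi_{\mathrm{pr}}(y))<1\}$. It has no continuous selection, since the odd real function (4) has a zero on the circle. By Theorem IV.1, it is not solvable. ∎

### D. Proof of Lemma II.3

A *term* is a function built from variables, integers and our constants by $+$, $\cdot$ and $\exp$. Terms are analytic and computable. For a tuple $G(u,z)$ of $l$ terms, with $u\in\mathbb R^k$ and $z\in\mathbb R^l$, put

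$$M_G=\{(u,z):\ G(u,z)=0,\ \det\partial_zG(u,z)\ne0\}.$$

This is a $k$-dimensional analytic manifold with finitely many components. We use two published facts.

- Every definable set has the form $\{u:\exists w\ P(u,w)=0\}$ for a term $P$ [21].
- For every definable map $f$, there are finitely many systems $G$ such that, for each $u$ in its domain, $f(u)$ forms the initial coordinates of some $z$ with $(u,z)$ in one of the $M_G$. This is the description of definable closure in [26, Sec. 4], combined with the compactness theorem.

**Part 1: Charts.** Let $Q$ be a closed rational cube in $\mathbb R^k$, and let $Q'$ be one in $\mathbb R^l$ with center $z_0$ and radius $r$. Call $Q\times Q'$ a *chart* if some rational matrix $\Lambda$ satisfies

$$\|I-\Lambda\,\partial_zG\|_\infty<\tfrac12\ \text{ on }Q\times Q',\qquad\|\Lambda G(\cdot,z_0)\|_\infty<\tfrac r2\ \text{ on }Q,$$

in the maximum norm and its operator norm. Being a chart is an r.e. condition. By the contraction principle, the zeros of $G$ in a chart lie in $M_G$ and form a continuous graph over $Q$. Every point of $M_G$ is interior to arbitrarily small charts.

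Link two charts if one contains the other. Starting from a fixed chart, the points of $M_G$ interior to reachable charts form an open and closed subset of $M_G$, contained in one component. So they form that component. Its projection to $\mathbb R^k$ is therefore an r.e. union of open cubes.

**Part 2: Deciding generic points.** Let $X=\{u:\exists w\ P(u,w)=0\}\subset\mathbb R^k$. Choose a witness $w=f(u)$ definably, and take the finitely many systems $G$ for $f$. On each component of each $M_G$, the term $P$ either vanishes identically or has a zero set of dimension less than $k$. Let $X^\circ$ be the union of the projections of the components of the first kind. Then $X^\circ\subset X$ and $\dim(X\setminus X^\circ)<k$. By Part 1, $X^\circ$ is an r.e. union of open cubes. The finitely many starting charts are built into the program, which may depend on $X$.

Doing the same for the complement, we can decide membership in $X$ for every point that lies in no definable set of dimension less than $k$.

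**Part 3: Constructing the sequence.** If a point of $\mathbb R^k$ lies in such a set, then one of its coordinates is a definable function of the others. By the second fact, the point then lies in a set $E$ obtained by projecting the zeros in a chart with $k-1$ free variables and permuting coordinates. Each $E$ is a compact graph over a $(k-1)$-dimensional cube, and so is nowhere dense. These sets can be listed effectively, for all $k$, and disjointness of $E$ from a closed rational box is an r.e. condition.

Let $(I_n)$ list the nondegenerate closed rational intervals. Go through all pairs consisting of a set $E\subset\mathbb R^k$ and a tuple $(n_1,\dots,n_k)$ of distinct indices. At step $j$, shrink the intervals concerned until $I_{n_1}\times\dots\times I_{n_k}$ misses $E$, and then halve $I_1,\dots,I_j$. The limits $\xi_n$ form a computable dense sequence.

Part 2 applies to every tuple with distinct indices. Tuples with repeated indices are handled by the finitely many definable sets obtained from $X$ by identifying variables. ∎

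## V. Discussion

### A. Comparison of the Computing Models

The algorithms of [2], [3] may approach different solutions for different representations of an input. It is noted in [1] that Banach–Mazur computability does not in general determine whether such algorithms exist. For tame problems, one implication holds.

Suppose that $\Xi$ is solvable. Given any real input $\omega\in\Omega$, search for a grid ball $B\ni\omega$ and a small grid ball $V$ that meets $\Xi(\omega')$ for all $\omega'\in B\cap\Omega$. Grid sheets supply such pairs, so the search stops, and the center of $V$ approximates a solution. The converse fails. The same search succeeds for real phase retrieval, whose solution sets vary continuously, although that problem is not solvable.

Even connected and continuously varying solution sets do not guarantee solvability. Consider recovering $(z_1,z_2)\in\mathbb C^2$ from

$$(|z_1|,\ |z_2|,\ z_1^2\overline{z_2}).$$

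This is the recovery of two Fourier coefficients up to a shift of the signal, and the solution sets are orbits of a circle action. Take the one-dimensional input set consisting of $(0,1,0)$ and the circles $(n^{-1},1,n^{-2}e^{i\theta})$, $n\in\mathbb N$. For a continuous selection, $z_2$ would have winding number zero on all sufficiently small circles. Then $z_1^2$ would have winding number one, which is impossible. The branches in Lemma IV.10 detect such local obstructions.

### B. Summary and Outlook

For tame problems, solvability on digital hardware in the sense of [1] is equivalent to continuous solvability on one-dimensional sets of inputs. For semialgebraic problems, both solvability and the optimal accuracy can be determined algorithmically. Topological obstructions in higher dimensions can rule out every neural network while leaving a Turing machine able to solve the problem.

Three limits of these results should be noted.

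- We prove no running time bounds. For complex phase retrieval on unit signals, the input precision needed for a given output precision cannot always be bounded independently of the input. Such bounds would make the selection uniformly continuous, and it would extend to a map contradicting Corollary IV.6(a).
- Theorem IV.1 covers the exponential function unconditionally, but Theorem IV.2 is restricted to semialgebraic problems. Extending it would decide the theory of the real exponential field, since a problem can be defined to be constant if a given sentence holds and a step function otherwise.
- Infinite-dimensional problems lie outside our setting, because the finiteness statements of Lemma IV.8 are not available there.
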